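# The Limit Law of the Slow Robbins-Monro Approximation at an Analytic Root

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an experiment performed at the level $x$ gives a random response with law $\mu_x$ and unknown mean $M(x)$, and that a root $\theta$ of $M$ is wanted. The procedure of Robbins and Monro ([1]) is

$$X_{n+1}=X_n-\frac1n Y_n,\tag{1}$$

where $Y_n$ is the response at $X_n$. Blum ([2]) gave conditions under which $X_n\to\theta$ almost surely. Chung ([3]) found that $\sqrt n(X_n-\theta)$ is asymptotically normal if $\alpha=M'(\theta)>\frac12$.

For $0<\alpha<\frac12$, Major and Révész ([4]) proved that $n^\alpha(X_n-\theta)$ converges almost surely to a random variable $Z$. They also showed that, for smooth $M$, the difference $X_n-\theta$ is a polynomial in $Zn^{-\alpha}$ up to an asymptotically normal error of order $n^{-1/2}$. (For limit theorems in several dimensions see [5].) So in this case the law of $Z$ takes the place of the normal law, and [4] leaves it undescribed.

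This law has been studied in linear models. It occurs in Pólya urns with large eigenvalues ([6, 7]), where densities, in several cases smooth ones, were obtained in [8, 9, 10, 11]. For the elephant random walk, a symmetric two-colour model, the density is positive and smooth ([12]), its tails are known precisely ([13]), and it extends to an entire function (see [14]). These results rest on differential or fixed point equations which come from linearity. For the nonlinear urn of Hill, Lane and Sudderth ([15]), the description of the law is Open Problem 2.12 of Maulik, Roy and Sadhukhan ([16]).

The present paper treats nonlinear processes whose response law is analytic at the root, in the sense of Condition 1 below. In one dimension the result is as follows. Let $0<\alpha<\frac12$, let $X_n\to\theta$ almost surely, and let $\mu_\theta$ have positive variance. If $M$ grows at most linearly and the errors have a uniformly bounded exponential moment, then *$Z$ has a strictly positive density $p$ which extends to an entire function*. If moreover the process stays in a compact set, on which the responses are bounded and the drift points strictly towards $\theta$ (as in Theorem 3), then

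$$e^{-C(1+|z|^{1/\alpha})}\le p(z)\le Ce^{-c|z|^{1/\alpha}},\qquad |\mathsf E e^{i\xi Z}|\le Ce^{-c|\xi|^{1/(1-\alpha)}}.$$

The two exponents are conjugate and neither can be improved. Both tend to the Gaussian value 2 as $\alpha\uparrow\frac12$. The responses may take only two values, and no continuity is required away from the root.

We prove these results in $\mathbb R^d$, under a linearization condition and a condition on the noise. Both are satisfied by irreducible balanced Pólya urns, so for these urns we obtain the corresponding statements for the joint law of all the limit variables.

The main step is Lemma 2. At frequencies up to a small multiple of $n$, the transition operator of (1), twisted by the phase of $e^{i\xi Z}$, is controlled on polynomials of degree up to a small multiple of $n$. The norm is the weighted sum of the absolute values of the coefficients, and in this norm the damping caused by the noise can be read off one step at a time. Majorant norms, and truncation at an order proportional to the large parameter, are familiar from analytic WKB theory ([17]). The lower bound uses Cramér's change of measure with a feedback that exchanges $\alpha$ and $1-\alpha$. Such an exchange was used by Qin for the elephant random walk (see [18], Section 3).

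## 2. Results

Let $\mu_x$ be a measurable family of laws on $\mathbb R^d$, defined on a state space which contains a neighbourhood of $\theta$. Given the past $\mathcal F_n$, the response $Y_n$ has law $\mu_{X_n}$. The index runs through $n_1,n_1+1,\dots$, where $n_1\ge1$ need not be an integer, and a *time* always means such an index. A constant gain factor can be absorbed in the responses.

*Condition 1.* The function $L(x,w)=\int e^{w\cdot y}\mu_x(dy)$ is finite and real analytic in a neighbourhood of $(\theta,0)$.

This holds if $M$ is analytic at $\theta$ and the error is additive, with a fixed law having an exponential moment. It also holds if there are finitely many responses, whose values and probabilities are analytic at $\theta$.

*Condition 2.* $M(\theta)=0$, and the smallest real part $\alpha$ of the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A=M'(\theta)$ satisfies $0<\alpha<\frac12$.

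Call an eigenvalue *slow* if its real part is less than $\frac12$, and let $m$ be their number, counted with multiplicity. Fix a real $m\times d$ matrix $\Pi$ of rank $m$ such that $\Pi A=B\Pi$, where $B$ has the slow eigenvalues.

*Condition 3.* Near $\theta$ there is a real analytic map $\psi$ into $\mathbb R^m$ with $\psi(\theta)=0$, $\psi'(\theta)=\Pi$ and

$$\psi'(x)M(x)=B\psi(x).\tag{2}$$

If $M$ is affine we take $\psi(x)=\Pi(x-\theta)$. Condition 3 also holds when no slow eigenvalue has the form $\sum k_u\lambda_u$ with integers $k_u\ge0$, $\sum k_u\ge2$. Indeed, by the Poincaré-Dulac theorem ([19], Chapter 5), when the spectrum lies in the right half-plane, a holomorphic change of variables $h$ tangent to the identity removes all non-resonant nonlinear terms of $M$. Then $\psi=\operatorname{Re}\Pi h$ will do. In particular Condition 3 is automatic if $d=1$ or $\alpha\ge\frac14$.

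*Condition 4.* Let $\Sigma$ be the covariance matrix of $\mu_\theta$. No left eigenvector $\ell$ of $A$ with a slow eigenvalue satisfies $\ell\Sigma=0$.

Thus $\Sigma$ may be singular. The condition cannot be omitted: for affine $M$, errors of constant covariance and a fixed start, $\ell X_n$ would otherwise be non-random.

*Condition 5.* The event $\Omega_0=\{X_n\to\theta\}$ has positive probability.

Our object is

$$Z=\lim_{n\to\infty}n^B\psi(X_n),\qquad n^B=e^{B\log n}.$$

For $d=1$ and $\Pi=1$ this is the variable of [4]. For a column $z$ and a row $\xi$ of length $m$ put

$$\rho(z)=\min\{t\ge1:|t^{-B}z|\le1\},\qquad \rho^*(\xi)=\min\{t\ge1:|\xi t^B|\le t\}.$$

For $m=1$ these are $\max(1,|z|^{1/\alpha})$ and $\max(1,|\xi|^{1/(1-\alpha)})$.

The first theorem needs no further information about the process away from the root.

**Theorem 1.** *Suppose that Conditions 1–5 hold. Then $Z$ exists almost surely on $\Omega_0$, and its conditional law given $\Omega_0$ has a density $p$ such that, for some constant $C$,*

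$$p(z)\ge e^{-C\rho(z)}\qquad(z\in\mathbb R^m).\tag{3}$$

The next one applies in particular when $d=1$. It allows $M$ to have other roots.

**Theorem 2.** *Suppose that Conditions 1–5 hold and that all eigenvalues of $A$ are slow. Suppose also that, for some positive $c$ and $C$ and all states $x$,*

$$|M(x)|\le C(1+|x|),\qquad\int e^{c|y-M(x)|}\mu_x(dy)\le C.$$

*Then $p$ can be chosen as the restriction of an entire function on $\mathbb C^m$, and this version satisfies* (3).

For confined processes any spectrum satisfying Conditions 2–4 is allowed, and the estimates are sharp up to the constants.

**Theorem 3.** *Suppose that Conditions 1–4 hold, that the process stays in a compact set $\mathcal K$, and that the responses are uniformly bounded on $\mathcal K$. Suppose also that some $V\in C^2(\mathbb R^d)$ satisfies*

$$\inf\{\nabla V(x)\cdot M(x):x\in\mathcal K,\ |x-\theta|\ge r\}>0\qquad\text{for every }r>0.$$

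*Then $\mathsf P(\Omega_0)=1$, the density $p$ extends to an entire function, and there are positive constants $c$, $C$ with*

$$|\mathsf Ee^{i\xi Z}|\le Ce^{-c\rho^*(\xi)}\qquad(\xi\in\mathbb R^m),\tag{4}$$

$$|p(z)|\le Ce^{C\rho(\operatorname{Im}z)}\qquad(z\in\mathbb C^m),\tag{5}$$

$$e^{-C\rho(z)}\le p(z)\le Ce^{-c\rho(z)}\qquad(z\in\mathbb R^m).\tag{6}$$

*For all sufficiently large $K$, the function $e^{K\rho^*(\xi)}|\mathsf Ee^{i\xi Z}|$ is unbounded.*

Now consider an urn with finitely many colours. When the vector of proportions is $x$, colour $k$ is drawn with probability $f_k(x)$ and a vector $R_k$ of masses is added. The coordinates of each $R_k$ have sum 1, and we assume that no mass ever becomes negative. The proportions obey (1) in the hyperplane of the simplex, with response $x-R_k$ and with $n$ equal to the total mass after the draw.

**Theorem 4.** (a) *Let $f_k(x)=x_k$. Suppose that the matrix $R$ with columns $R_k$ is irreducible, has non-negative off-diagonal entries, and has eigenvalues other than 1 with real part greater than $\frac12$. Then the conclusions of Theorem 3 hold for the vector $Z$ belonging to all these eigenvalues together.*

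(b) *Let there be two colours, let $R$ be the identity, and let the first colour be drawn with probability $f(x)$ when its proportion is $x$. Suppose that $f$ is measurable, is analytic at a fixed point $\theta\in(0,1)$, and satisfies $\frac12<f'(\theta)<1$. If $\mathsf P(\Omega_0)>0$, the conclusions of Theorem 2 hold with $\alpha=1-f'(\theta)$. If $(x-\theta)(x-f(x))$ has a positive lower bound outside each neighbourhood of $\theta$, those of Theorem 3 hold.*

Part (b) answers the problem of [16] for urn functions analytic at the fixed point. Non-analytic roots, and resonant nonlinear fields for which Condition 3 fails, are not treated here.

## 3. Lemmas

Conditions 1–4 are assumed throughout, and we take $\theta=0$. The positive constants $c$, $C$ may change from line to line. They never depend on the times, the starting point, $\xi$ or $z$.

After a linear change of variables, $x\cdot Ax\ge3a|x|^2$ for some $a>0$. Fix $r_0>0$ so small that on the ball $|x|\le r_0$ the map $\psi$ is analytic, $|M(x)-Ax|\le a|x|$, and $\int e^{c|y|}\mu_x(dy)\le C$. Extend $\psi$ from this ball to a smooth function of compact support.

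There is a $b<\frac12$ such that

$$|t^B|\le Ct^b,\qquad|t^{-B}|\le Ct^{-\alpha/2}\qquad(t\ge1).\tag{7}$$

Consequently, with $\gamma=2/(2-\alpha)>1$,

$$|t^{-B}z|\le C\Big(\frac{\rho(z)}t\Big)^{\alpha/2}\ \ (t\ge\rho(z)),\qquad|\xi t^B|\le Ct\Big(\frac{\rho^*(\xi)}t\Big)^{1/2}\ \ (t\ge\rho^*(\xi)),\qquad\rho^*(\xi)\ge c|\xi|^\gamma.\tag{8}$$

Put $S=\Pi\Sigma\Pi^T$ and $\Gamma=\int_1^\infty t^{B-I}S\,t^{B^T-I}dt$. This matrix is positive definite. Otherwise the complex rows $\xi$ with $\xi t^BS=0$ for all $t$ would form a non-zero $B$-invariant space, and an eigenvector in it would give an $\ell=\xi\Pi$ violating Condition 4. Integrating the derivative of $t^{-1}t^BS\,t^{B^T}$ gives

$$S=\Gamma-B\Gamma-\Gamma B^T.\tag{9}$$

Let $\mathsf P_{n,x}$ refer to the process started from $X_n=x$, and let $\sigma$ be the first time $j\ge n$ with $|X_j|>r_0$. If $|X_j|\le r_0$, Taylor's formula and (2) give

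$$\Big(1+\frac1j\Big)^B\psi(X_{j+1})=\psi(X_j)-\frac1j\psi'(X_j)\big(Y_j-M(X_j)\big)+O\Big(\frac{1+|Y_j|^2}{j^2}\Big).\tag{10}$$

**Lemma 1.** *Under $\mathsf P_{n,x}$, almost surely on $\{\sigma=\infty\}$, we have $X_j\to0$ and $Z$ exists. Let $0<r\le r_0$ and $u>0$. With constants depending on $r$ and $u$, for $|x|\le r/2$ and $n'\ge n$,*

(a) $\mathsf P_{n,x}(\sup_{j\ge n}|X_j|>r)\le Ce^{-cn}$,

(b) $\mathsf P_{n,x}(\sigma>n',\ |X_{n'}|>r)\le Ce^{-cn'}$,

(c) $\mathsf P_{n,x}(\sigma=\infty,\ |n^{-B}Z-\psi(x)|>u)\le Ce^{-cn}$.

*Proof.* Put $\zeta_j=(Y_j-M(X_j))1_{\{j<\sigma\}}$. For small $w$ we have $\mathsf E(e^{w\cdot\zeta_j}\mid\mathcal F_j)\le e^{C|w|^2}$. Let $H_j$ be $\mathcal F_j$-measurable matrices with $|H_j|\le Cj^{-1}(j/n)^b$. Then $n|H_j|\le C$ and $n^2\sum|H_j|^2\le Cn$. Apply the maximal inequality to the exponential supermartingale of each coordinate, with parameter a small multiple of $n$. This gives

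$$\mathsf P_{n,x}\Big(\sup_k\Big|\sum_{j=n}^kH_j\zeta_j\Big|>u\Big)\le Ce^{-cn}.\tag{11}$$

Take $H_j=I/j$ and suppose that all the sums are at most $u$. For $j<\sigma$, the points $x_j=X_j+\sum_{k=n}^{j-1}\zeta_k/k$ satisfy $x_{j+1}=x_j-M(X_j)/j$. For large $n$ it follows that $|x_{j+1}|\le(1-a/j)|x_j|+Cu/j$. Iterating and renaming $u$, we get for all $|x|\le r_0$

$$\mathsf P_{n,x}\big(|X_j|>(n/j)^a|x|+u\ \text{ for some finite }j\in[n,\sigma]\big)\le Ce^{-cn}.\tag{12}$$

This proves (a).

Choose $K$ with $(2/K)^ar_0\le r/2$. For $n'\le Kn$, (b) follows from (a). For $n'>Kn$ it follows from (12), applied at the first time not less than $n'/K$. This second case holds for all $|x|\le r_0$, so the Borel-Cantelli lemma shows that $X_j\to0$ on $\{\sigma=\infty\}$.

On that event, summation of (10) yields

$$n^{-B}Z-\psi(x)=-\sum_{j\ge n}\frac1j\Big(\frac jn\Big)^B\psi'(X_j)\zeta_j+O\Big(\frac1n\sum_{j\ge n}\Big(\frac nj\Big)^{1-b}\frac{1+|Y_j|^2}j\Big).\tag{13}$$

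The first series is an $L^2$-bounded martingale, and the second, stopped at $\sigma$, has bounded expectation. Hence $Z$ exists.

The first series is covered by (11). For the second, note that $|Y_j|\le2r_0j$ on $\{\sigma=\infty\}$. For a small fixed $\eta>0$, for $0\le v\le1$ and for $j<\sigma$,

$$\mathsf E\big(\exp(\eta v|Y_j|^21_{\{|Y_j|\le2r_0j\}}/j)\mid\mathcal F_j\big)\le1+Cv/j.$$

Multiply these bounds with $v=(n/j)^{1-b}$. The second series then has a bounded exponential moment on $\{\sigma=\infty\}$, and (c) follows. ∎

For the main lemma, choose complex linear coordinates on $\mathbb C^d\supset\mathbb R^d$ in which $A$ is triangular and $\sum_{v\ne u}|A_{uv}|\le\alpha/4$ for each $u$. Let $|x|_\infty$ be the maximum norm in these coordinates. "Real" will always refer to the original $\mathbb R^d$. For a power series $g=\sum g_kx^k$ put

$$\|g\|_r=\sum|g_k|r^{|k|}.$$

This norm is submultiplicative and dominates $|g(x)|$ for $|x|_\infty\le r$. Write $[g]_N$ for the part of $g$ of degree at most $N$, and $Dg=\sum_uM_u\partial_ug$.

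Let $m_\beta(x)=\int y^\beta\mu_x(dy)$. By Condition 1 and Cauchy's estimates there is an $s_0>0$ with $\|m_\beta\|_{s_0}\le C^{|\beta|}|\beta|!$ for all $\beta$, and we may suppose that $\|\psi\|_{s_0}<\infty$.

Fix $n$ and a real row $\xi$. For $j\ge n$ put

$$\phi_j=\xi(j/n)^B\psi,\qquad\varepsilon_j=\frac{|\xi(j/n)^B|}j,\qquad q_j=\frac{|\xi(j/n)^BS^{1/2}|^2}{j^2},\qquad N_j=\lfloor r^3j\rfloor.$$

For a polynomial $g$ define

$$G(x,h)=e^{i(\phi_{j+1}(x+h)-\phi_j(x))}g(x+h)=\sum_\beta G_\beta(x)h^\beta,\qquad T_jg=\sum_{|\beta|\le N_j}\Big(-\frac1j\Big)^{|\beta|}G_\beta m_\beta.$$

**Lemma 2.** *There is a constant $C_0$, independent of $r$, with the following property. If $r$ is sufficiently small, $j\ge2r^{-3}$, $\varepsilon_j\le r^3$ and $\deg g\le N_{j+1}$, then*

$$\|T_jg\|_r\le\Big(1-\frac{q_j}2+C_0r\varepsilon_j^2+\frac{C_0}{rj^2}\Big)\|g\|_r.\tag{14}$$

*Moreover, for real $x$ with $|x|_\infty\le r/2$,*

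$$\Big|\int_{|x-y/j|_\infty\le r}G(x,-y/j)\,\mu_x(dy)-[T_jg]_{N_j}(x)\Big|\le C_0e^{-r^3j/2}\|g\|_r.\tag{15}$$

*Proof.* All constants in this proof are independent of $r$, and $O(\cdot)$ refers to $\|\cdot\|_r$. Write $\varepsilon=\varepsilon_j$, $\phi=\phi_{j+1}$ and $\Delta=\phi_{j+1}-\phi_j$. From (2) and $\psi(0)=0$,

$$\|\phi\|_{s_0}\le Cj\varepsilon,\qquad\Delta=O(r\varepsilon),\qquad D\phi/j=\Delta+O(\varepsilon/j).$$

It is enough to prove (14) for a monomial $g=x^k$. Put $\kappa=|k|$ and $\nu=\kappa/(rj)$, so that $\nu\le2r^2$.

*Terms with $|\beta|\ge3$.* For $r,s\le s_0/4$, submultiplicativity gives

$$\sum_\beta\|G_\beta\|_rs^{|\beta|}\le e^{\|\Delta\|_r}e^{Cj\varepsilon s}(r+s)^\kappa\le Cr^\kappa e^{j\omega s},\qquad\omega=C\varepsilon+\nu.$$

Given $l$, take $s=\min(l/(j\omega),s_0/4)$. The terms of $T_jg$ with $|\beta|=l$ then have total norm at most

$$r^\kappa C^l\,l!\,(js)^{-l}\le r^\kappa\big((C\omega)^l+(Cl/j)^l\big).$$

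Since $\omega\le Cr^2$ and $l/j\le r^3$, the sum over $3\le l\le N_j$ is at most $Cr^\kappa(\omega^3+j^{-3})$.

*Terms with $|\beta|\le1$.* Their sum is

$$e^{i\Delta}\big((1-iD\phi/j)g-Dg/j\big).$$

We have $e^{i\Delta}(1-i\Delta)=1+O(r^2\varepsilon^2)$ and $\|Dg\|_r\le C\kappa r^\kappa$. So this sum equals

$$g-Dg/j+r^\kappa O(r\varepsilon^2+\varepsilon/j+\varepsilon\nu).$$

*Terms with $|\beta|=2$.* Writing $m_{uv}$ for the second moments, their sum is

$$\frac{e^{i\Delta}}{2j^2}\sum_{u,v}m_{uv}\big(-g\,\partial_u\phi\,\partial_v\phi+ig\,\partial_{uv}\phi+2i\,\partial_u\phi\,\partial_vg+\partial_{uv}g\big).$$

The series $j^{-2}\sum m_{uv}\partial_u\phi\,\partial_v\phi$ has norm at most $C\varepsilon^2$ at radius $s_0/2$. It therefore differs from its constant term by $O(r\varepsilon^2)$, and that constant term is $q_j+O(\varepsilon^2/j)$. So the sum equals

$$-\tfrac12q_jg+r^\kappa O(r\varepsilon^2+\varepsilon/j+\varepsilon\nu+\nu^2).$$

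Now $\varepsilon\nu+\nu^2\le3r\kappa/j$ and $\omega^3\le C(r\varepsilon^2+\nu^2)$. Collecting the three parts,

$$T_jg=\Big(1-\frac{q_j}2\Big)g-\frac{Dg}j+r^\kappa O\Big(\frac{r\kappa}j+r\varepsilon^2+\frac\varepsilon j+\frac1{j^3}\Big).$$

By the choice of coordinates,

$$\Big\|Dg-\Big(\sum k_u\lambda_u\Big)g\Big\|_r\le\Big(\frac\alpha4+Cr\Big)\kappa r^\kappa,\qquad\Big|1-\frac{q_j}2-\frac{\sum k_u\lambda_u}j\Big|\le1-\frac{q_j}2-\frac{\alpha\kappa}j+\frac{C\kappa^2}{j^2}.$$

For small $r$ the term $-\alpha\kappa/j$ absorbs all the other terms containing $\kappa$. Since $\varepsilon/j\le r\varepsilon^2+1/(rj^2)$, this proves (14).

To prove (15), let $\|g\|_r=1$ and $N=N_j$. For complex $h$ with $|h|_\infty\le r/2$ we have $|G(x,h)|\le e^{Cr^4j}$. Hence the homogeneous part of $G(x,\cdot)$ of degree $l$ is bounded by $e^{Cr^4j}(2|h|_\infty/r)^l$. For real $h$ with $|x+h|_\infty\le r$ we have $|G(x,h)|\le1$. Treating the cases $|h|_\infty\le r/4$ and $|h|_\infty>r/4$ separately, we find for every real $h$

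$$\Big|G(x,h)1_{\{|x+h|_\infty\le r\}}-\sum_{|\beta|\le N}G_\beta(x)h^\beta\Big|\le3e^{Cr^4j}\Big(\frac{4|h|_\infty}r\Big)^{N+1}.$$

Put $h=-y/j$ and integrate, using $\int|y|^l\mu_x(dy)\le C^ll!$. For small $r$ the result is at most

$$3e^{Cr^4j}(Cr^2)^{N+1}\le3e^{-r^3j/2}.$$

Finally, $|T_jg(x)-[T_jg]_N(x)|\le2^{-N-1}\|T_jg\|_r$. Together with (14), this gives (15). ∎

Define

$$\varphi_{n,x}(\xi)=\mathsf E_{n,x}\big(e^{i\xi n^{-B}Z};\ \sigma=\infty\big).$$

**Lemma 3.** *There are $r_1\in(0,r_0/2]$ and $\varepsilon_*\in(0,1]$ such that, for all $n$ and all $|x|\le r_1$,*

$$|\varphi_{n,x}(\xi)|\le\begin{cases}Ce^{-c|\xi|^2/n}&\text{if }|\xi|\le\varepsilon_*n,\\ Ce^{-cn\rho^*(\xi/n)}&\text{if }|\xi|>\varepsilon_*n.\end{cases}$$

*Proof.* In the first case we may suppose that $n$ is large. By (7), and by convergence of the Riemann sums for $\Gamma$,

$$\sup_j\varepsilon_j\le C\frac{|\xi|}n,\qquad\sum_{j\ge n}\varepsilon_j^2\le C\frac{|\xi|^2}n,\qquad\sum_{j\ge n}q_j\ge c\frac{|\xi|^2}n.\tag{16}$$

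Fix $r$ so small that Lemma 2 applies, that $C_0r\sum\varepsilon_j^2\le\frac14\sum q_j$, and that the real points with $|x|_\infty\le r$ satisfy $|x|\le r_0$. Let $\tau$ be the first time at which $|X_j|_\infty>r/2$. By Lemma 1(a) we can choose $r_1$ so that $\mathsf P_{n,x}(\tau<\infty)\le Ce^{-cn}$ for $|x|\le2r_1$. Take $\varepsilon_*$ so small that $\varepsilon_j\le r^3$ for all $j$.

For a time $n'>n$, define polynomials backwards by

$$g_{n'}=1,\qquad g_j=[T_jg_{j+1}]_{N_j}.$$

By (14) and (16), all their norms are at most $K_*=Ce^{C\varepsilon_*^2n}$, and

$$\limsup_{n'\to\infty}\|g_n\|_r\le C\exp\Big(-\frac14\sum_{j\ge n}q_j\Big)\le Ce^{-c|\xi|^2/n}.$$

Put $W_j=e^{i\phi_j(X_j)}g_j(X_j)1_{\{\tau>j\}}$. By (15),

$$|\mathsf E(W_{j+1}\mid\mathcal F_j)-W_j|\le K_*\big(C_0e^{-r^3j/2}+\mathsf P(\tau=j+1\mid\mathcal F_j)\big).$$

Summing over $j$ gives $|\mathsf EW_{n'}-W_n|\le CK_*e^{-c_1n}$, where $c_1>0$ does not depend on $\varepsilon_*$. Decrease $\varepsilon_*$ so that the right side is at most $Ce^{-c_1n/2}$.

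As $n'\to\infty$, $W_{n'}$ tends boundedly to $e^{i\xi n^{-B}Z}1_{\{\tau=\infty\}}$. The events $\{\tau=\infty\}$ and $\{\sigma=\infty\}$ differ by a set of probability at most $Ce^{-cn}$. Since $|\xi|^2/n\le n$, the first bound follows, for all $|x|\le2r_1$.

In the second case let $n'=tn$ be the first time at which $|\xi t^B|\le\varepsilon_*n'$. Then $t\ge\rho^*(\xi/n)$. The inequality failed at the preceding time, so $|\xi t^B|\ge cn'$. By the Markov property,

$$\varphi_{n,x}(\xi)=\mathsf E_{n,x}\big(\varphi_{n',X_{n'}}(\xi t^B);\ \sigma>n'\big).$$

Use the first bound where $|X_{n'}|\le2r_1$, and Lemma 1(b) elsewhere. Both contributions are at most $Ce^{-cn'}$. ∎

If $n<\rho^*(\xi)$, then $|\xi n^B|>n$. So Lemmas 3 and 1(a) give

$$\big|\mathsf E_{n,x}(e^{i\xi Z};\Omega_0)\big|\le Ce^{-cn}\qquad(|x|\le r_1,\ n<\rho^*(\xi)).\tag{17}$$

**Lemma 4.** *For $|x|\le r_1$, the law of $\sqrt n(n^{-B}Z-\psi(x))$ under $\mathsf P_{n,x}$, restricted to $\{\sigma=\infty\}$, has a continuous density $h_{n,x}$, bounded uniformly in $n$ and $x$. As $n\to\infty$ and $x\to0$, it converges uniformly to the density of $\mathcal N(0,\Gamma)$.*

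*Proof.* The Fourier transform of this law has modulus $|\varphi_{n,x}(\sqrt n\,\xi)|$. By Lemma 3 and (8), this is at most $C\exp(-c\min(|\xi|^2,|\xi|))$. By Fourier inversion and dominated convergence, it remains only to prove convergence in law.

Multiply (13) by $\sqrt n$. The remainder is $O(n^{-1/2})$ in $L^1$ on $\{\sigma=\infty\}$. By Lemma 1(a), $\sup_j|X_j|\to0$ in probability, so the conditional covariances of the martingale add up to a matrix which tends to $\Gamma$ in probability. The sum of the third absolute moments is $O(n^{-1/2})$. The martingale central limit theorem ([20], Corollary 3.1) completes the proof. ∎

**Lemma 5.** *Suppose that Condition 5 holds. There is a constant $\Lambda$ with the following property. Given $r>0$ and $n_0$, there is a $C$ such that for every $z\in\mathbb R^m$ some time $N\ge n_0$ satisfies*

$$\mathsf P\big(|X_N|\le r,\ |\psi(X_N)-N^{-B}z|\le\Lambda N^{-1/2}\big)\ge e^{-C\rho(z)}.$$

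*Proof.* We may take $r$ small. Until the last step the constants are independent of $r$ and of the parameters $\eta$, $K$ below.

By (9), $B+S\Gamma^{-1}=\Gamma(I-B^T)\Gamma^{-1}$, and the eigenvalues of this matrix have real parts greater than $\frac12$. So there are a $\delta\in(0,1)$ and a positive definite quadratic form $U$ with

$$\nabla U(v)\cdot(B+S\Gamma^{-1})v\ge(1+2\delta)U(v).$$

Let $0<\eta<r$. Let $n$ be the first time not less than $K\rho(z)$, and $N$ the first time not less than $n^{1+1/\delta}$. If $K$ is large enough, then $n\ge\max(n_0,2)$, $\mathsf P(|X_n|\le\eta)\ge\mathsf P(\Omega_0)/2$, and $|j^{-B}z|\le\eta$ for all $j\ge n$.

Start from $X_n=x$ with $|x|\le\eta$. Put $v_j=\psi(X_j)-j^{-B}z$, and let $\tau$ be the first time at which $|X_j|>r$. Define a new law $\mathsf Q$ by giving $Y_j$, for $j<\min(\tau,N)$, the conditional distribution

$$\frac{e^{w_j\cdot y}\mu_{X_j}(dy)}{L(X_j,w_j)},\qquad w_j=\Pi^T\Gamma^{-1}v_j.$$

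For such $j$ we have $|v_j|\le Cr$. The new distribution has mean $M(X_j)+\Sigma w_j+O(r|v_j|)$ and a bounded fourth moment. Its entropy relative to $\mu_{X_j}$ is $O(|v_j|^2)$. By (10),

$$v_{j+1}=v_j-\frac1j\Big(Bv_j+\psi'(X_j)\big(Y_j-M(X_j)\big)\Big)+O\Big(\frac{1+|Y_j|^2}{j^2}\Big).$$

Use $\psi'(X_j)=\Pi+O(r)$ and $x\cdot M(x)\ge2a|x|^2$. For small $r$ and $j<\min(\tau,N)$ we obtain

$$\mathsf E_{\mathsf Q}(U(v_{j+1})\mid\mathcal F_j)\le\Big(1-\frac{1+\delta}j\Big)U(v_j)+\frac C{j^2},$$

$$\mathsf E_{\mathsf Q}(|X_{j+1}|^2\mid\mathcal F_j)\le|X_j|^2+\frac{C|v_j|^2}j+\frac C{j^2}.$$

The first inequality gives, by induction,

$$\mathsf E_{\mathsf Q}(|v_j|^2;\ \tau>j)\le C\eta^2(n/j)^{1+\delta}+C/j\qquad(n\le j\le N).\tag{18}$$

Summing the second and using (18), we get $r^2\mathsf Q(\tau\le N)\le C(\eta^2+1/n)$. Choose first $\eta$ and then $K$ so that $\mathsf Q(\tau\le N)\le\frac14$.

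At $j=N$ the right side of (18) is at most $C/N$. By Chebyshev's inequality there is a $\Lambda$, independent of $r$, such that the event

$$F=\{\tau>N,\ |v_N|\le\Lambda N^{-1/2}\}$$

has $\mathsf Q(F)\ge\frac12$.

By (18), the entropy $H$ of $\mathsf Q$ relative to $\mathsf P_{n,x}$ is at most $C(n+\log N)\le Cn$. The inequality

$$\mathsf Q(F)\log\frac1{\mathsf P_{n,x}(F)}\le H+\log2$$

now gives $\mathsf P_{n,x}(F)\ge e^{-Cn}$. Integrate over $\{|X_n|\le\eta\}$ and use $n\le C\rho(z)$. ∎

## 4. Proofs

*Proof of Theorem 1.* Up to a null set, $\Omega_0$ is the union over $n$ of the events

$$\{|X_n|\le r_1,\ \sup_{j\ge n}|X_j|\le r_0\}.$$

On each of them $Z$ exists by Lemma 1, and its law is absolutely continuous by Lemma 4. So $p$ exists.

Take $\Lambda$ from Lemma 5. By Lemma 4 there are $r\le r_1$ and $n_0$ such that $h_{N,x}(w)\ge c$ for $N\ge n_0$, $|x|\le r$ and $|w|\le\Lambda$. The function

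$$p_N(z)=N^{m/2-\operatorname{tr}B}\,\mathsf E\Big(h_{N,X_N}\big(\sqrt N(N^{-B}z-\psi(X_N))\big);\ |X_N|\le r\Big)$$

is continuous. It is the density of the law of $Z$ restricted to a sub-event of $\Omega_0$, so $p\ge p_N$ almost everywhere.

Since $\operatorname{tr}B<m/2$, Lemma 5 gives $\sup_Np_N(z)\ge e^{-C\rho(z)}$ for every $z$. Thus a version of $p$ satisfies (3). If $p$ has a continuous version, that version dominates every $p_N$ everywhere, and so it satisfies (3). ∎

*Proof of Theorem 2.* Here $\Pi$ is invertible, so after decreasing $r_1$ we have $|\psi(x)|\ge c|x|$ for $|x|\le r_1$. We first show that a late arrival near the root makes $Z$ large:

$$\mathsf P\big(\Omega_0,\ |X_n|>r_1,\ |Z|\le cn^{\alpha/2}\big)\le Ce^{-cn}.\tag{19}$$

A step from $|X_j|>r_1$ to $|X_{j+1}|<r_1/2$ requires $|Y_j|\ge j|X_j|/2$. For large $j$ this forces $|Y_j-M(X_j)|\ge(j/2-C)r_1$. So the probability of such a step at some time $j\ge n$ is at most $Ce^{-cn}$.

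If there is no such step, then on $\Omega_0\cap\{|X_n|>r_1\}$ the first time $\tau>n$ with $|X_\tau|\le r_1$ satisfies $|X_\tau|\ge r_1/2$. Hence $|\psi(X_\tau)|\ge c$. Apply Lemma 1(a) and (c) at the time $\tau$. Outside an event of probability $Ce^{-cn}$ we get $|\tau^{-B}Z|\ge c/2$, and (7) gives (19).

Choose an integer $k\ge1/\alpha$ and put $\chi(z)=\exp(-\sum z_u^{2k})$. Shifting the contour of integration shows that

$$\chi(z)=\int e^{i\eta z}\tilde\chi(\eta)\,d\eta,\qquad|\tilde\chi(\eta)|\le C\exp\big(-c|\eta|^{2k/(2k-1)}\big).$$

We estimate $\mathsf E(e^{i\xi Z}\chi(Z);\Omega_0)$ for large $|\xi|$. By (8) we can choose a time $n\ge c|\xi|^\gamma$ such that $n<\rho^*(\xi+\eta)$ whenever $|\eta|\le|\xi|/2$.

The contribution of $\{|X_n|>r_1\}$ is at most $Ce^{-cn}$, by (19) and the choice of $k$. On $\{|X_n|\le r_1\}$, insert the integral for $\chi$ and apply (17) to $\xi+\eta$. This contribution is at most

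$$Ce^{-cn}+\int_{|\eta|>|\xi|/2}|\tilde\chi(\eta)|\,d\eta.$$

Thus the Fourier transform of $\chi p$ is $O(\exp(-c|\xi|^{\gamma'}))$ for some $\gamma'>1$, and $\chi p$ has an entire version. Since $1/\chi$ is entire, so has $p$. This version satisfies (3) by the proof of Theorem 1. ∎

*Proof of Theorem 3.* We first show that for every small $r>0$

$$\mathsf P(|X_n|>2r)\le Ce^{-cn}.\tag{20}$$

Taylor's formula gives

$$V(X_{j+1})\le V(X_j)-\nabla V(X_j)\cdot Y_j/j+C/j^2.$$

Suppose that $|X_j|>r$ at all times in $[n/K,n]$. Since $V$ is bounded on $\mathcal K$, the martingale sum

$$-\sum\nabla V(X_j)\cdot(Y_j-M(X_j))/j$$

over these times is at least $c\log K-C$. This exceeds 1 for a large fixed $K$, so by Azuma's inequality the probability of this case is at most $Ce^{-cn}$. In the remaining case, apply Lemma 1(a) at the first time in $[n/K,n]$ with $|X_j|\le r$. This proves (20), and hence $\mathsf P(\Omega_0)=1$.

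For large $|\xi|$, let $n$ be the last time less than $\rho^*(\xi)$. Then (17) and (20) give (4).

Let $K_1,K_2\ge1$, and apply (8) with $t=\max(K_1\rho^*(\xi),K_2\rho(y))$. This gives

$$|\xi y|\le|\xi t^B|\,|t^{-B}y|\le CK_1^{-1/2}K_2^{-\alpha/2}\big(K_1\rho^*(\xi)+K_2\rho(y)\big).\tag{21}$$

Take $K_1=1$ and $K_2$ large. By (4) and (21), the inversion integral for $p$ converges locally uniformly on $\mathbb C^m$ and satisfies (5). It also shows that $p$ and $\nabla p$ are bounded on $\mathbb R^m$.

The lower bound in (6) is (3). For the upper bound, (20) and Lemma 1(a), (c) give

$$\mathsf P(\rho(Z)>n)\le\mathsf P(|n^{-B}Z|>1)\le Ce^{-cn}.$$

Since $\nabla p$ is bounded, $p\ge p(z)/2$ on a ball about $z$ of radius $cp(z)\le1$. By (7) and (8), $\rho\ge c\rho(z)$ on this ball. Hence $p(z)^{m+1}\le Ce^{-c\rho(z)}$, which proves (6).

Finally, suppose that $e^{K\rho^*(\xi)}|\mathsf Ee^{i\xi Z}|$ is bounded for every $K$. Taking $K_2=1$ and $K_1$ large in (21), we get

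$$|p(z)|\le C_\delta e^{\delta\rho(\operatorname{Im}z)}\qquad\text{for every }\delta>0.$$

Fix a real unit vector $v$ and consider the entire function $s\mapsto p(s\,t^Bv)$. It is at most $C_\delta e^{C\delta t}$ in modulus on the disc $|s|\le2$. By (6) and (8), it is at most $Ce^{-ct}$ on the segment $[1,2]$. Apply the two-constants theorem in the slit disc, choose $\delta$ small and let $t\to\infty$. This gives $p(0)=0$, contrary to (3). ∎

*Proof of Theorem 4.* In both cases $M(x)=x-\sum f_k(x)R_k$, and the responses are bounded on the simplex. In case (a), the Perron-Frobenius theorem gives a root $\theta$ with positive coordinates, and shows that the eigenvalues of $R$ other than the simple eigenvalue 1 have real parts less than 1.

So in both cases all $f_k$ are analytic and positive at $\theta$, and Conditions 1 and 2 hold. Condition 3 holds because $M$ is affine in case (a), and because $d=1$ in case (b).

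If a left eigenvector $\ell$ of $A$ satisfies $\ell\Sigma=0$, then $\ell(R_k-R_{k'})=0$ for all $k,k'$. It follows that $\ell M(x)=\ell(x-\theta)$, so the eigenvalue of $\ell$ is 1, which is not slow. Hence Condition 4 holds.

In case (a), let $V$ be the quadratic form in $x-\theta$ which solves Lyapunov's equation $\nabla V\cdot M=|x-\theta|^2$, and apply Theorem 3. In case (b), the hypotheses of Theorem 2 hold when $\mathsf P(\Omega_0)>0$. Under the last assumption of (b), Theorem 3 applies with $V(x)=(x-\theta)^2$. ∎
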